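# A Dichotomy of Constant-Rate Systems for Model Checking LTL$_f$ Modulo Linear Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faella and Parlato reduce model checking for LTL$_f$ modulo theories to constrained Horn clauses (CHCs). The problem is undecidable when both the system and the formula vary. We fix the system and ask whether it can be checked against *every* formula. We answer this question for linear integer arithmetic and *constant-rate systems*. These have a finite control, constant integer increments, a convex polyhedral invariant and no hidden state, and they include all vector addition systems with states.

Model checking such a system is decidable exactly when its runs split into boundedly many phases, each a walk along a line or an irreversible conversion of one quantity into another. This condition is itself decidable. It also holds exactly when all satisfiable CHC instances generated for the system have solutions definable in linear integer arithmetic. Hence the CHC reduction, with an exhaustive solver, decides model checking for every constant-rate system for which any algorithm does.

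## 1 Introduction

Linear temporal logic on finite traces, LTL$_f$ [6], describes executions through Boolean observations. Its extension modulo theories, LTL$_f^{\mathrm{MT}}$ [14], describes executions that carry data, and can compare values at different instants. Faella and Parlato [10] translate the quantifier-free version of this logic into symbolic data-word automata (SDWAs), and the emptiness of SDWAs into CHCs. Since a system can also be given as an SDWA, they obtain a sound procedure for model checking.

They note that model checking is undecidable because SDWA emptiness is. That argument places the difficulty in the system. It does not help a user who has one simple system and many specifications. We therefore ask:

> *Which individual systems can be model checked against all LTL$_f^{\mathrm{MT}}$ formulas, and for which of them does the CHC reduction suffice?*

Their running example shows that the answer is delicate. It is a thermostat that reports the elapsed time and the energy consumed. We prove that model checking this one system is undecidable. If the thermostat instead reports what *remains* of an arbitrary initial energy budget, model checking becomes decidable.

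We settle the question for linear integer arithmetic and for systems that, like the thermostat, change visible counters by constant amounts. The counters may be confined to a convex polyhedron, and the initial and final conditions are arbitrary Presburger formulas. For these *constant-rate systems*, our contributions are the following:

- We give a geometric condition, *tameness*, that is necessary and sufficient for decidable model checking. When it fails, linear equations with lookahead 1 already give undecidability.
- We show that tameness is also necessary and sufficient for all satisfiable CHC instances of the system to have definable solutions.
- We show that tameness is decidable.
- We characterize the smaller class of systems that can be checked against formulas with parameters. For tame systems, we also construct exact monitors that need no solver at run time.

Earlier work gives decidable classes and undecidable classes of systems (see Section 6). To our knowledge, no exact criterion for individual systems was known, even for vector addition systems.

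## 2 LTL$_f$ Modulo Theories and Symbolic Data-Word Automata

This section recalls the notions of [10] that we need.

**Data logic.** We use linear integer arithmetic, whose atoms are linear equations, linear inequalities, and congruences modulo constants. A set is *definable* if a Boolean combination of atoms defines it. The definable sets are the Presburger sets. They are effectively closed under quantification, and each is a finite union of *linear sets* $x+\mathbb Np_1+\dots+\mathbb Np_k$, whose vectors $p_i$ are called *periods*. Finite types are coded by integers.

**Formulas.** A *data word* is a finite sequence of valuations of a fixed set of fields. The term $\bigcirc^n x$ denotes the value of field $x$ after $n$ steps, and $n$ is its *lookahead*. Formulas are built from atoms over such terms with $\neg$, $\wedge$, tomorrow $X$ and until $U$. An atom that reads past the end of the word is false. We write $F\varphi$ for $\mathit{true}\,U\,\varphi$, and $\mathcal L(\varphi)$ for the set of models of $\varphi$.

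**Automata and CHCs.** An SDWA $\mathcal A$ has tuples of data values as states. It is given by an initial condition $\psi^0(s)$, a transition constraint $\psi^\Delta(s,a,s')$ and a final condition $\psi^F(s)$. Its language is empty iff the following system $\mathcal H_{\mathcal A}$ has a solution $h$:

$$h(s)\leftarrow\psi^0(s),\qquad h(s')\leftarrow h(s)\wedge\psi^\Delta(s,a,s'),\qquad \mathit{false}\leftarrow h(s)\wedge\psi^F(s).$$

A solver that outputs formulas of the data logic needs more than this, namely a *definable* solution.

Every formula $\varphi$ has an equivalent deterministic SDWA $\mathcal A_\varphi$. Its state consists of a state of a finite automaton and a bounded buffer of the most recent symbols, initially filled with default values. The finite automaton reads the truth values of the atoms of $\varphi$ on the buffer and the current symbol.

## 3 Constant-Rate Systems

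**Definition 1.** A *constant-rate system* $\mathcal M$ with $d$ counters consists of:

- a finite set $Q$ of control states and a finite set $T\subseteq Q\times\mathbb Z^d\times Q$ of transitions;
- an invariant $P=\{x\in\mathbb Z^d : a(x)\ge b_a\text{ for all }a\in\Lambda\}$, where $\Lambda$ is a finite, possibly empty, set of integer linear forms and $b_a\in\mathbb Z$;
- definable sets $\mathit{Init},\mathit{Fin}\subseteq Q\times P$.

A *configuration* is a pair $c=(q,x)\in Q\times P$, and $c+z$ stands for $(q,x+z)$. A transition $(q,\delta,q')$, with *increment* $\delta$, leads from $(q,x)$ to $(q',x+\delta)$ if both are configurations. A *path* is a sequence of such steps. The *effect* of a sequence of transitions is the sum of its increments.

A *run* is a path from $\mathit{Init}$ to $\mathit{Fin}$. A configuration is *useful* if it lies on a run. A path is *useful* if all its configurations are, or equivalently if it is a factor of a run.

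The language $\mathcal L(\mathcal M)$ consists of the configuration sequences of the runs. It is accepted by an SDWA that leaves a special start state on the first symbol and thereafter stores the last configuration read. We write $\mathcal B_\varphi$ for the product of this SDWA with $\mathcal A_\varphi$. Following [10], the **model-checking problem** $\mathrm{MC}(\mathcal M)$ asks whether $\mathcal L(\mathcal M)\cap\mathcal L(\varphi)\neq\emptyset$. Its only input is $\varphi$.

**Example 1.** The thermostat of [10] stays on for at least four hours and off for at least two, which a finite control can track. Its integer fields are the time $t$ and the consumed energy $e$. They start at $(0,0)$ and change each hour by $(1,1)$ when heating and by $(1,0)$ otherwise. With all configurations final, we call this system $\mathcal M_{\mathrm{used}}$.

The system $\mathcal M_{\mathrm{left}}$ has the same control, but its counters are $t$ and a remaining budget $r\ge0$. Initially $t=0$ and $r$ is arbitrary. The increments are $(1,-1)$ and $(1,0)$.

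**Vector addition systems.** For $P=\mathbb N^d$ we obtain the vector addition systems with states (VASS). We use three known results about them.

- **(V1)** Reachability between two definable sets of configurations is decidable [25, 22].
- **(V2)** If a definable set $Y$ is not reachable from a definable set $X$, then some definable set contains $X$, is closed under steps, and is disjoint from $Y$ [21, 22].
- **(V3)** If the effects of the cycles of a VASS span a space of dimension at most 2, then its reachability relation is effectively definable, whatever the number of counters [13].

Results (V1) and (V2) extend to constant-rate systems. Represent $(q,x)$ by any VASS configuration $(q,(a(x)-b_a)_{a\in\Lambda},x^+,x^-)$ with $x=x^+-x^-$. Let each transition add the positive and negative parts of its increment to $x^+$ and $x^-$. Every representation enables the same transitions as the configuration it represents. We can therefore lift $X$ and $Y$ to the VASS, and project an invariant back.

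## 4 The Dichotomy

We first define two geometric notions, tameness and wild grids. We then prove the dichotomy in three steps:

1. A system without a wild grid is tame.
2. The satisfiable CHC instances of a tame system have definable solutions.
3. A wild grid makes model checking undecidable.

### 4.1 Phases and Grids

Distances refer to the maximum norm, and $\mathrm{cone}(f,g)=\{\lambda f+\mu g:\lambda,\mu\in\mathbb R_{\ge0}\}$.

**Definition 2.** A path with counter vectors $x_0,\dots,x_n$ is a *$K$-phase* if it is of one of the following two kinds.

- It is a *$K$-line* if, for some $f\in\mathbb Z^d$ of norm at most $K$, every difference $x_j-x_i$ is within distance $K$ of $\mathbb Rf$.
- It is a *$K$-conversion* if, for some linearly independent $f,g\in\mathbb Z^d$ of norm at most $K$, every $x_i$ is within distance $K$ of $\mathrm{cone}(f,g)$, and every $x_j-x_i$ with $i\le j$ is within distance $K$ of $\mathrm{cone}(-f,g)$.

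$\mathcal M$ is **tame** if, for some $K$, the positions of every run can be partitioned into at most $K$ intervals that are $K$-phases. It is **strongly tame** if $K$-lines suffice.

On a line, the system may change direction any number of times. In a conversion, the counters are approximately $\lambda f+\mu g$, where the stock $\lambda\ge0$ is only spent and the stock $\mu\ge0$ only grows. The exchange rate may vary from step to step.

**Definition 3.** Let $c$ be a configuration and $p\in\mathbb Z^d$. Let $u,v$ be cycles of transitions on the control state of $c$, with linearly independent effects $\alpha,\beta$. The tuple $(c,p,u,v)$ is a **grid** if, for every $n\ge0$, every arrangement of $n$ copies of $u$ and $n$ copies of $v$ labels a useful path from $c+np$. The grid is **wild** if

$$p\notin\mathrm{span}(\alpha,\beta),\qquad\text{or}\qquad p=\lambda\alpha+\mu\beta\ \text{ with }\ \lambda\mu>0.$$

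**Example 2.** Let $u$ heat for four hours and rest for two, and let $v$ heat for four hours and rest for three. In $\mathcal M_{\mathrm{used}}$ we have $\alpha=(6,4)$ and $\beta=(7,4)$, and $p=\alpha+\beta$ gives a wild grid. In $\mathcal M_{\mathrm{left}}$ the same cycles form a grid with $p=(0,8)$, which is not wild. In fact, every run of $\mathcal M_{\mathrm{left}}$ is a single conversion, with $f=(0,1)$ and $g=(1,0)$.

The following structure theorem is proved in Appendix A.

**Theorem 1.** *A constant-rate system without a wild grid is tame. A constant-rate system without any grid is strongly tame.*

### 4.2 Solving the CHCs of a Tame System

A *refinement* of $\mathcal M$ is a finite control graph with a homomorphism to the control graph of $\mathcal M$. Each edge has the increment of its image and also a *guard*, which is a Boolean combination of linear inequalities on the current counters. The invariant is still $P$. Guards include zero tests, so a refinement is in general not a constant-rate system. The next lemma is proved in Appendix B.

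**Lemma 1.** *Let $\mathcal M$ be tame. For every refinement of $\mathcal M$, we can compute a definable subrelation of its reachability relation that contains the pair of endpoints of every path whose image in $\mathcal M$ is useful.*

**Lemma 2.** *Let $\mathcal M$ be tame. The set $\mathit{Use}$ of its useful configurations is definable. Moreover, from $\varphi$ we can compute a definable subrelation $\leadsto$ of the reachability relation of $\mathcal B_\varphi$ such that $s\leadsto s'$ whenever $s$ is reachable, $s'$ is reachable from $s$, and $s'$ stores a useful configuration.*

*Proof.* Apply Lemma 1 to $\mathcal M$ itself. A configuration is useful iff the resulting relation leads to it from $\mathit{Init}$ and from it to $\mathit{Fin}$.

After the first symbol, the buffer of $\mathcal A_\varphi$ is an affine function of the current counters. This function is determined by the control state and a bounded list of the latest transitions, which is shorter at the start of the word. Store the following in a finite control: the control state of $\mathcal M$, that list, the state of the finite automaton, and the residues of the counters modulo the moduli in $\varphi$. Each atom of $\varphi$ then becomes a guard. So $\mathcal B_\varphi$ behaves as a refinement from its first step onwards. Apply Lemma 1, and compose with that first step when $s$ is the start state. ∎

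Lemma 2 does not yet solve the CHCs, since tameness says nothing about reachable configurations that are not useful. We cover those with (V2).

**Theorem 2.** *If $\mathcal M$ is tame and $\mathcal L(\mathcal M)\cap\mathcal L(\varphi)=\emptyset$, then $\mathcal H_{\mathcal B_\varphi}$ has a definable solution.*

*Proof.* Let $s_0$ be the start state of $\mathcal B_\varphi$, and let $R$ be the set of reachable states that store a useful configuration. By Lemma 2, $R$ is definable.

Let $X$ be the set of configurations outside $\mathit{Use}$ that are initial or are successors of a useful configuration. This set is definable. Its elements are reachable but not useful, so they cannot reach $\mathit{Fin}$. By (V2), some definable $X'\supseteq X$ is closed under steps and disjoint from $\mathit{Fin}$. Put

$$h=\{s_0\}\cup R\cup\{s : s\text{ stores a configuration in }X'\}.$$

A successor of a state in $\{s_0\}\cup R$ either lies in $R$ or stores a configuration in $X$. Hence $h$ is closed under steps. The state $s_0$ is not final, and $R$ contains no final state because $\mathcal L(\mathcal B_\varphi)=\emptyset$. The third set contains none because $X'\cap\mathit{Fin}=\emptyset$. ∎

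### 4.3 Computing on a Wild Grid

In a wild grid, the system can follow any staircase in a thin wedge around a diagonal. A formula can require the bends of the staircase to lie on prescribed lines, so that each bend applies an affine map to a number. The formula has no fields of its own in which to keep a program counter. Instead, the line on which a bend lies identifies the instruction being executed. Appendix C gives the construction.

**Theorem 3.** *If $\mathcal M$ has a wild grid, then $\mathrm{MC}(\mathcal M)$ is undecidable. This holds even for formulas whose atoms are linear equations on the counters with lookahead at most 1.*

We can now state the main result.

**Theorem 4 (Dichotomy).** *For a constant-rate system $\mathcal M$ and formulas over linear integer arithmetic, the following are equivalent:*

1. *$\mathrm{MC}(\mathcal M)$ is decidable.*
2. *$\mathrm{MC}(\mathcal M)$ is decidable for formulas whose atoms are linear equations on the counters with lookahead at most 1.*
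3. *$\mathcal M$ has no wild grid.*
4. *$\mathcal M$ is tame.*
5. *For every $\varphi$, if $\mathcal H_{\mathcal B_\varphi}$ has a solution, then it has a definable one.*

*Proof.* Clearly (1) implies (2). Theorems 3, 1 and 2 give (2)⇒(3)⇒(4)⇒(5). Assume (5). Enumerate the runs of $\mathcal M$ and test $\varphi$ on each. In parallel, enumerate the formulas of the data logic and test whether each solves $\mathcal H_{\mathcal B_\varphi}$. Exactly one of the two searches succeeds, which gives (1). ∎

Thus $\mathrm{MC}(\mathcal M_{\mathrm{used}})$ is undecidable and $\mathrm{MC}(\mathcal M_{\mathrm{left}})$ is decidable. The algorithm in the proof is the reduction of [10] followed by an exhaustive solver. It needs no knowledge of the phases.

Some restriction on the system is necessary for (1) to imply (5). Non-halting of two-counter machines is not recursively enumerable. Hence some machine, viewed as an SDWA, has an empty language but no definable solution for $\varphi=\mathit{true}$. Its model-checking problem is nevertheless trivial.

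## 5 Applications

### 5.1 Recognizing Tame Systems

Both sides of the dichotomy have finite certificates that can be checked. Appendix D uses them to prove the following.

**Theorem 5.** *It is decidable whether a given constant-rate system is tame, and whether it is strongly tame.*

Both problems are at least as hard as VASS reachability, which is Ackermann-hard [5, 23]. Given a VASS with a source and a target, add two counters, initially zero. Add a new control state, entered from the control state of the target, with one loop incrementing each new counter. Accept in the new state when the old counters have their target values. The result has a wild grid if the target is reachable, and has no run otherwise.

### 5.2 Parametric Model Checking

The experiments of [10] find the least sufficient energy budget by a binary search on a constant in the formula. It would be convenient to treat such a constant as an unknown. Let $\mathcal M[k]$ be $\mathcal M$ with $k$ further counters, the *parameters*, which are unconstrained and never change.

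**Theorem 6.** *For a constant-rate system $\mathcal M$, the following are equivalent: (i) $\mathrm{MC}(\mathcal M[1])$ is decidable; (ii) $\mathcal M$ has no grid; (iii) $\mathcal M$ is strongly tame; (iv) $\mathrm{MC}(\mathcal M[k])$ is decidable for every $k$. In that case, the set of parameter values for which some run satisfies $\varphi$ is effectively definable.*

*Proof.* If $(c,p,u,v)$ is a grid of $\mathcal M$, then $((c,0),(p,1),u,v)$ is a grid of $\mathcal M[1]$. It is wild, because the effects of $u$ and $v$ vanish on the parameter. So (i) implies (ii), by Theorem 3. Theorem 1 gives (ii)⇒(iii). Lines remain lines when parameters are added, so (iii) implies (iv) by Theorem 4. Clearly (iv) implies (i).

The required parameter values form a projection of the set of reachable final states of $\mathcal B_\varphi$. Lemma 2 computes that set. ∎

For example, a single parameter makes $\mathcal M_{\mathrm{left}}$ undecidable.

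### 5.3 Runtime Monitoring

The monitor of [10] solves CHC instances as the trace unfolds, to learn whether its verdict can still change. Suppose that the trace $w$ is known to be a prefix of a word of $\mathcal L(\mathcal M)$. The verdict is then determined by whether $w\models\varphi$ and by two questions. Does some $ww'\in\mathcal L(\mathcal M)$ satisfy $\varphi$? Does some $ww'\in\mathcal L(\mathcal M)$ violate it?

**Theorem 7.** *Let $\mathcal M$ be a constant-rate system. If $\mathcal M$ is tame, then from $\varphi$ we can compute two quantifier-free formulas that answer these questions when evaluated on the state of $\mathcal B_\varphi$ after $w$. Otherwise, no algorithm answers them for all $\varphi$ and $w$.*

*Proof.* Let $s$ be the state after $w$. By Lemma 2, the first answer is positive iff $s\leadsto s'$ for some $s'$ that stores a configuration in $\mathit{Fin}$ and is accepting for $\mathcal A_\varphi$. Since $\mathcal A_\varphi$ is deterministic, the second answer is obtained by requiring $s'$ to be rejecting for $\mathcal A_\varphi$. It remains to eliminate quantifiers. For the converse, the first question with $w$ empty is $\mathrm{MC}(\mathcal M)$. ∎

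## 6 Related Work

**Data-aware logics.** Decidability is usually obtained by restricting the constraints [7], or through sufficient conditions such as finite summary and finite memory [11, 12, 15]. Recent work on monitoring continues this line [16]. We allow all formulas over linear integer arithmetic and give an exact condition on the system.

**Counter systems.** Temporal logics with Presburger atoms have decidable model checking for flat and trace-flattable systems [8], for one-counter automata [9], and over reversal-bounded runs [2]. These results allow tests or updates that Definition 1 excludes, so we do not subsume them. Among constant-rate systems, however, every class that can be checked against all our formulas consists of tame systems.

On the negative side, state-based linear-time model checking is undecidable for Petri nets [17]. So is reachability for reversal-bounded counters that may be compared with each other [18]. In those results the system is part of the input, whereas Theorem 3 applies to each non-tame system separately.

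We borrow the term *constant-rate* from the continuous-time model of Alur et al. [1]. For that model, Blondin et al. [3] classify LTL fragments by their operators.

**Techniques.** The ordering of runs in Appendix A is due to Jančar [19] and Leroux [22]. The addition of runs, the pumping vector and the finite graph adapt the analysis of Leroux [22] and of Leroux and Schmitz [24]. What we add is the use of these tools to obtain lines, conversions and wild grids. The coding of counter machines by affine maps goes back to Minsky [26] and Conway [4]. The parallel search for runs and invariants is Leroux's algorithm for VASS reachability [21].

## 7 Conclusions

For constant-rate systems over linear integer arithmetic, decidable model checking, completeness of the CHC reduction, and tameness coincide, and one can decide whether they hold. Allowing parameters in the formulas removes the conversions and leaves only lines.

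**Future work.** We give no upper complexity bounds, either for recognizing tame systems or for model checking them. Theorem 4 guarantees that definable solutions exist, but not that a particular solver finds them. Systems with hidden counters or unbounded increments remain to be classified.

## A Proof of Theorem 1

Let $P_\infty=\{z\in\mathbb Z^d: a(z)\ge0\text{ for all }a\in\Lambda\}$. Shifting a path by a vector of $P_\infty$ gives a path. All shifts below are of this kind.

**Slots.** Write $\mathit{Init}$ and $\mathit{Fin}$ as finite unions of linear sets. Their periods lie in $P_\infty$. For each run $\rho=c_0\xrightarrow{t_1}\cdots\xrightarrow{t_k}c_k$, fix a linear set of $\mathit{Init}$ containing $c_0$ and one of $\mathit{Fin}$ containing $c_k$. An *extension* of $\rho$ is a path

$$c_0+z_0\xrightarrow{\sigma_0}c_0+z_1\xrightarrow{t_1}c_1+z_1\xrightarrow{\sigma_1}\cdots\xrightarrow{t_k}c_k+z_k\xrightarrow{\sigma_k}c_k+z_{k+1},$$

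where all $z_i\in P_\infty$, and $z_0$ and $z_{k+1}$ are sums of periods of the respective linear sets. Every extension is a run.

In every infinite sequence of runs, some run extends an earlier one. To see this, apply Dickson's lemma to the coefficients of the periods. Then apply Higman's lemma to the words of steps, coding a step by its transition and the vector $(a(x)-b_a)_{a\in\Lambda}$ of its source. Consequently, there is a finite set of runs such that every run extends one of them.

A *slot* is a run $\rho$ in this finite set together with an index $i$. Fix a slot and put $c=c_i$. Let $Z$ be the set of pairs $(z_i,z_{i+1})$ arising from extensions of $\rho$. Two extensions can be *added*: for each $j$, take $\sigma_j$ shifted by $\tilde z_j$, followed by $\tilde\sigma_j$ shifted by $z_{j+1}$. Hence $Z$ is closed under addition. It also contains $(0,0)$.

A *passage* is any path from $c+z$ to $c+z'$ with $(z,z')\in Z$. Passages are useful, and every run is partitioned into boundedly many passages of the finitely many slots. It therefore suffices to show that, for some $K$, all passages of our slot are $K$-phases if there is no wild grid, and $K$-lines if there is no grid.

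**Shifts.** Let
$$S=\{m\in P_\infty: c+m\text{ lies on a passage}\}.$$
This set contains both components of every pair in $Z$. Call $a\in\Lambda$ *bounded* if it is bounded on the set of all configurations of passages. The following facts hold.

**(a)** *$S$ is closed under addition. In particular, bounded forms vanish on $S$.*

Given passages $c+z\to^*c+m\to^*c+z'$ and $c+\tilde z\to^*c+\tilde m\to^*c+\tilde z'$, we obtain the passage
$$c+z+\tilde z\to^*c+m+\tilde z\to^*c+m+\tilde m\to^*c+z'+\tilde m\to^*c+z'+\tilde z'.$$

**(b)** *If $(z,z')\in Z$ and $m\in S$, then every path from $c+z+m$ to $c+z'+m$ is a factor of a passage.*

Take a passage through $c+m$. Prepend its first part shifted by $z$, and append its second part shifted by $z'$.

**(c)** *Some $m^*\in S$ satisfies $a(m^*)\ge1$ for every unbounded $a$.*

By (a), it suffices to treat one form $a$. By Dickson's lemma, there are configurations $c'$ and $c'+y$ on passages, with $y\in P_\infty$ and $a(y)\ge1$. Write these passages as
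$$c+z\xrightarrow{\tau_1}c'\xrightarrow{\tau_2}c+z',\qquad c+\tilde z\xrightarrow{\tau_3}c'+y\xrightarrow{\tau_4}c+\tilde z'.$$
Then
$$c+z+\tilde z\xrightarrow{\tau_3}c'+y+z\xrightarrow{\tau_2}c+z+z'+y\xrightarrow{\tau_1}c'+y+z'\xrightarrow{\tau_4}c+z'+\tilde z'$$
is a passage. So $z+z'+y\in S$, and $a$ is positive on this vector.

**The graph of the slot.** The *vertex* of a configuration consists of its control state and the values of the bounded forms. The steps of passages induce a finite graph $G$ on vertices, with edges labelled by transitions. By (a), all configurations in $c+S$ have the same vertex $r$. Every passage is thus a closed walk at $r$, and $G$ is strongly connected. Adding finitely many passages gives a passage $\sigma_\bullet$, from $c+z_\bullet$ to $c+z'_\bullet$, that uses every edge.

Let $\Delta$ bound $|a(\delta)|$ over all $a\in\Lambda$ and all increments $\delta$.

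**(d)** *A walk of length $n$ in $G$ that starts at the vertex of a configuration $c'$ labels a path from $c'+km^*$, whenever $k\ge\Delta n$.*

Indeed, the bounded forms take the values recorded in the vertices, and the other forms start with a margin of at least $k$.

**Claim 1.** *For closed walks $u,v$ at $r$, there is $p_0\in S$ with the following property. For all $m\in S$ and $n\ge0$, every arrangement $w$ of $n$ copies of $u$ and $n$ copies of $v$ labels a factor of a passage, starting from $c+n(p_0+m)$.*

*Proof.* Let $h=|u|+|v|+1$. Remove the edges of $u$ and $v$ from the multiset of edges of $\sigma_\bullet^h$. The rest is balanced and contains every edge. By Euler's theorem, it forms a closed walk $w_0$ at $r$.

Put $(z,z')=h(z_\bullet,z'_\bullet)$, $k=\Delta h|\sigma_\bullet|$ and $p_0=z+km^*$. The walk $ww_0^n$ has length $nh|\sigma_\bullet|$ and effect $n(z'-z)$. By (d), it labels a path from $c+n(p_0+m)$. Now apply (b) to the pair $n(z,z')$ and the shift $n(km^*+m)$. ∎

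**Claim 2.** *The counter vectors on passages are within bounded distance of $S$.*

*Proof.* Let $c+z\xrightarrow{\sigma'}c'\xrightarrow{\sigma''}c+z'$ be a passage. Split $\sigma_\bullet=\tau'\tau''$ at the vertex of $c'$. For $k\ge\Delta|\sigma_\bullet|$, facts (d) and (b) show that $\sigma'\tau''\tau'\sigma''$ labels a factor of a passage, starting from $c+z+z_\bullet+km^*$.

After $\sigma'\tau''$, this path is at vertex $r$, in the configuration $c+y$ with
$$y=x'-x+z_\bullet+km^*+\mathrm{effect}(\tau'').$$
Here $x$ and $x'$ are the counter vectors of $c$ and $c'$. Bounded forms vanish on $y$. Every other form satisfies $a(y)\ge b_a-a(x)+k-\Delta|\sigma_\bullet|$, which is nonnegative for a large $k$ that depends only on the slot. For this $k$ we have $y\in S$, and $y-x'$ is bounded. ∎

**Geometry.** Let $C$ be the cone generated by the effects of the simple cycles of $G$. Let $V$ be its span and $C^\circ$ its relative interior. A walk decomposes into simple cycles and a simple path, so its effect is within bounded distance of $C$. If $\dim V\le1$, all passages are therefore $K$-lines for some $K$.

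Suppose that $\dim V\ge2$. A rational vector in $C^\circ$ is a strictly positive rational combination of the effects of all simple cycles. By Euler's theorem, a positive multiple of it is the effect of a closed walk at $r$. Thus any two independent rational vectors of $C^\circ$ are, after scaling, the effects $\alpha,\beta$ of closed walks $u,v$ at $r$. By Claim 1,
$$(c,\ p_0+m,\ u,\ v)\ \text{ is a grid for every }m\in S.\tag{1}$$
This proves the second assertion of the theorem. For the first, assume that none of the grids (1) is wild.

*The space $V$ is a plane spanned by $S$.* For all $m\in S$, including $m=0$, we have $p_0+m\in\mathrm{span}(\alpha,\beta)$. Hence $S\subseteq\mathrm{span}(\alpha,\beta)$. Passages contain all configurations $c+np_0+i\alpha+j\beta$ with $0\le i,j\le n$. By Claim 2, $S$ is therefore not contained in a line. So $\mathrm{span}\,S=\mathrm{span}(\alpha,\beta)$ for every choice of $\alpha,\beta$, and this plane is $V$.

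*No nonzero $m\in S$ lies in $C^\circ\cup-C^\circ$.* Otherwise, choose $\alpha,\beta$ so that $m$ or $-m$ is a strictly positive combination of them. The grid $(c,p_0+km,u,v)$ is then wild for large $k$.

If $C$ were the plane or a half-plane, the last fact would confine $S$ to a line. Hence $C=\mathrm{cone}(g_1,g_2)$ for independent integer vectors $g_1,g_2$, and
$$S\subseteq\mathrm{cone}(g_1,-g_2)\cup\mathrm{cone}(-g_1,g_2).$$

Suppose that $S$ has nonzero elements in both of these cones. Since $S$ spans $V$, it has two independent such elements, $m=\lambda g_1-\mu g_2$ and $m'=-\lambda'g_1+\mu'g_2$, with $\lambda,\mu,\lambda',\mu'\ge0$. Then
$$(\lambda'+\mu')m+(\lambda+\mu)m'=(\lambda\mu'-\lambda'\mu)(g_1+g_2)$$
is a nonzero vector of $C^\circ\cup-C^\circ$. A positive multiple of it lies in $S$, a contradiction.

By symmetry, we may thus assume $S\subseteq\mathrm{cone}(-g_1,g_2)$. Put $f=-g_1$ and $g=g_2$. By Claim 2, passages stay within bounded distance of $\mathrm{cone}(f,g)$. The effects of their factors are within bounded distance of $C=\mathrm{cone}(-f,g)$. So all passages are $K$-conversions for some $K$. ∎

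## B Proof of Lemma 1

Let $K$ witness tameness. Let $\Lambda'$ consist of the coordinate functions and the integer linear forms in the guards. Let $H$ bound the absolute values of the constants in the guards, and of $\ell(\delta)$ for all $\ell\in\Lambda'$ and all increments $\delta$. Put $H'=H+K\max_{\ell\in\Lambda'}\|\ell\|_1$. All bounds below are computable from $K$ and the refinement.

**Cutting a path.** Take a path with useful image, and replace it by a shortest path with the same endpoints. Its image is still useful, so it splits into at most $K$ phases. No configuration repeats, so each counter vector occurs at most once per control state.

Fix a phase and a form $\ell\in\Lambda'$. Call a position *low* if $|\ell(x)|\le H$ there. On an interval without low positions, $\ell$ has constant sign. There are two cases.

- *The phase is a line with $\ell(f)\ne0$, or a conversion with $\ell(f)\ell(g)>0$.* Then $|\ell|$ grows linearly with the norm on $\mathbb Rf$, respectively on $\mathrm{cone}(f,g)$. The vectors at low positions therefore form a set of bounded diameter. So there are boundedly many low positions.
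- *The phase is a line with $\ell(f)=0$, or a conversion with $\ell(f)\ell(g)\le0$.* Then one of $\ell$ and $-\ell$ is nonnegative on $\mathbb Rf$, respectively on $\mathrm{cone}(-f,g)$. That form never drops by more than $K\|\ell\|_1$ within the phase. Hence $|\ell|\le H'$ between the first and the last low position.

Cut the path at the phase boundaries, and then for each form in turn. We obtain boundedly many *pieces*, joined by single steps. Throughout a piece, each $\ell\in\Lambda'$ keeps one of three *statuses*: $\ell>H$, $\ell<-H$, or $|\ell|\le H'$. Moreover, the displacement from the start of the piece stays within distance $K$ of a space $W$, which is $\mathbb Rf$ or $\mathrm{span}(f,g)$. The statuses and $W$ form the *type* of the piece. There are finitely many types.

**Paths of one type.** The paths of a fixed type are simulated exactly by a VASS. Its control stores:

- the control state of the refinement;
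- the values of the forms of the third status;
- the displacement from the start, modulo $W$.

The last component has finitely many permitted values, because the image of $\mathbb Z^d$ in $\mathbb R^d/W$ is discrete. The counters of the VASS are $a(x)-b_a$ for $a\in\Lambda$, and $|\ell(x)|-H-1$ for the forms of the first two statuses.

The control determines the truth of every guard, and the control and counters together determine $x$. Along a cycle of this VASS, $x$ changes by a vector of $W$. Its cycle effects therefore span a space of dimension at most 2. By (V3), being joined by a path of the given type is an effectively definable relation.

The required relation is the union of all compositions, up to the bound found above, of these relations and single steps. ∎

## C Proof of Theorem 3

We reduce from the halting problem for two-counter machines started with zero counters [26].

**Lookahead and mirroring.** On words of $\mathcal L(\mathcal M)$, an equation with lookahead $n$ is equivalent to a finite disjunction over the possible next increments $\delta_1,\dots,\delta_n$. Each disjunct is $\bigwedge_jX^{j-1}(\bigcirc x=x+\delta_j)$, conjoined with an equation on the current counters. So we may use any lookahead.

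Formulas whose atoms are equations are also effectively closed under mirroring of nonempty data words. For an atom $\theta$ of lookahead $n$, let $\theta'$ replace each $\bigcirc^j$ by $\bigcirc^{n-j}$. The truth of $\theta$ in the mirrored word is given by the truth of $\theta'$ in the original word, $n$ positions earlier. The mirrored property is thus first-order in the truth values of the atoms $\theta'$. First-order logic on finite words translates effectively into LTL$_f$ [20, 6].

**Normalizing the grid.** If $(c,p,u,v)$ is a grid and $k\ge i,j\ge1$, then $(c,kp,u^i,v^j)$ is a grid. So we may assume that either $p\notin\mathrm{span}(\alpha,\beta)$, or $p=\pm m(\alpha+\beta)$ for an integer $m\ge2$.

If the sign is negative, reverse all transitions and swap $\mathit{Init}$ with $\mathit{Fin}$. This mirrors the language. The reversed cycles have effects $-\alpha,-\beta$, and they form a grid with the vector $p+\alpha+\beta=(m-1)(-\alpha-\beta)$. It therefore suffices to treat two cases: $p\notin\mathrm{span}(\alpha,\beta)$, and $p=m(\alpha+\beta)$ with $m\ge1$.

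Choose an integer $D\ge1$ and affine functions $I,J$ of the counters, with integer coefficients, that take the values $Di,Dj$ at $c+i\alpha+j\beta$. In the first case, choose them invariant under adding $p$.

**Staircases.** A *staircase* is a finite path in $\mathbb N^2$ with horizontal steps $(1,0)$ and vertical steps $(0,1)$. A *realization* of it is a useful path that executes $u$ and $v$ for these steps, and has $(I,J)=(Di,Dj)$ at the position corresponding to $(i,j)$. We claim that, for some rational $\varepsilon>0$ and integer $n_*$, every staircase in the wedge
$$\min(i,j)\ge n_*,\qquad\max(i,j)\le(1+\varepsilon)\min(i,j)$$
has a realization.

In the first case, use the configurations $c+np+i\alpha+j\beta$, with $n$ larger than all coordinates of the staircase.

In the second case, use $c+i\alpha+j\beta$, and take $\varepsilon=1/(2m)$ and $n_*=2m(m+2)$. For a point of the wedge, let $\mu=\min(i,j)$ and $n=\lfloor\mu/m\rfloor$. Both $i-mn$ and $j-mn$ lie between $0$ and $\varepsilon\mu+m\le n-1$. Our configuration equals $c+np+(i-mn)\alpha+(j-mn)\beta$, so both $u$ and $v$ label useful paths from it.

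**Observing a staircase.** Let $L=|u||v|$ and $E=LD$. Let $\bar u$ and $\bar v$ be the increment sequences of $u^{|v|}$ and $v^{|u|}$. They have length $L$, and they differ because their sums do. Define the integer-valued terms
$$Y_0=\sum_{k=0}^{L-1}J(\bigcirc^kx)-\kappa_0,\qquad Y_1=\sum_{k=0}^{L-1}I(\bigcirc^kx)-\kappa_1.$$

Along a horizontal stretch at height $j$, the value $J-Dj$ follows a fixed pattern of period $|u|$. We can therefore choose the integer $\kappa_0$ so that $Y_0=Ej$ whenever the positions read lie in such a stretch. Likewise, choose $\kappa_1$ so that $Y_1=Ei$ in a vertical stretch at abscissa $i$.

Let $\mathit{bend}_0$ and $\mathit{bend}_1$ state that the next $2L$ increments spell $\bar u\bar v$ and $\bar v\bar u$, respectively. These formulas exclude each other. Let $\mathit{bend}$ be their disjunction.

Suppose that all maximal straight stretches of a staircase have at least $3L$ steps. Consider the positions of its realization whose next $2L$ increments lie within the realization. Among them, $\mathit{bend}$ holds exactly $L$ positions before each change of direction.

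To see this, let $\Theta\subseteq[0,L-1]$ be the nonempty set of indices at which $\bar u$ and $\bar v$ differ. Call $t$ a *mismatch* if the increments at $t$ and $t+L$ differ. The mismatches form the sets $t'-L+\Theta$, where $t'$ ranges over the changes of direction. These sets are more than $L$ apart. If $\mathit{bend}$ holds at $t$, then $t+\Theta$ consists of mismatches, so it is contained in one set $t'-L+\Theta$. This forces $t=t'-L$.

**Affine programs.** An *affine program* is a finite directed graph of *instructions*, some initial and some final, together with an integer $n_0$. Each instruction $\iota$ carries a rational affine map $A_\iota$. An *execution* is a path $\iota_1\dots\iota_k$ from an initial to a final instruction. Its *values* are $n_j=A_{\iota_j}(n_{j-1})$.

**Claim 3.** *From a two-counter machine we can compute an affine program with $n_0\ge n_*$ such that:*

1. *for every rational $n\ge n_0$, the numbers $A_\iota(n)$ are pairwise distinct and lie in $[n+3L,(1+\varepsilon)n]$;*
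2. *if the machine halts, then some execution has integer values;*
3. *if some execution has all its values in $\frac1E\mathbb Z$, then the machine halts.*

*Proof.* Assume that the initial state of the machine is not halting. Take primes $\pi_1<\pi_2<\pi_3$ that do not divide $E$. A positive integer $\gamma$ codes the two counters by its exponents of $\pi_1$ and $\pi_2$. Operations on counter $i$ become *rules* of the form $ay+r\mapsto by+s$, where $0<a<b$ and $y$ ranges over the integers:

- an increment becomes $y\mapsto\pi_iy$;
- a decrement becomes $\pi_iy\mapsto\pi_3y$;
- a successful zero test becomes the rules $\pi_iy+r\mapsto\pi_3\pi_iy+\pi_3r$, for $0<r<\pi_i$.

Fix an integer $\nu>\max(1,1/\varepsilon)$. Replace each rule by the chain of instructions whose maps are
$$ky+h_k\ \mapsto\ (k+1)y+h_{k+1}\qquad(\nu a\le k<\nu b).$$
Here $h_{\nu a}=\nu r$ and $h_{\nu b}=\nu s$, and the other $h_k$ all equal an integer $h$ chosen for the rule. If the rule maps $\gamma$ to $\gamma'$, then the chain maps $\nu\gamma$ to $\nu\gamma'$ through integers.

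Link the chains according to the control of the machine. The initial instructions begin the chains that leave its initial state. The final instructions end the chains that enter its halting state.

A chain has at least two instructions. Their slopes are distinct and lie strictly between $1$ and $1+\varepsilon$. Each constant term $h_{k+1}-\frac{k+1}{k}h_k$ is a nonconstant affine function of $h$. Choosing $h$ rule by rule, we can thus make all maps distinct. Then (1) holds for $n_0=\nu\pi_3^j$ with $j$ large enough, and (2) is immediate.

For (3), suppose inductively that a chain is entered with value $\nu\gamma$, where $\gamma$ codes the current counters. Put $y=(\gamma-r)/a$. The first instruction adds $y+h-\nu r$ to the value, so $Ey\in\mathbb Z$. Also $ay\in\mathbb Z$, and $a$ is coprime to $E$. Hence $y\in\mathbb Z$, and the chain simulates a legal step of the machine. ∎

**The formula.** For $s\in\{0,1\}$, write $\bar s=1-s$. Let $\bigcirc^kY$ denote $Y$ with all lookaheads increased by $k$. Clearing denominators, define

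$$\mathit{link}_{\iota,s}=\mathit{bend}_s\wedge\bigl(\bigcirc^LY_{\bar s}=E\cdot A_\iota(Y_s/E)\bigr),$$

$$\mathit{step}=\bigwedge_{\iota,s}\Bigl[\mathit{link}_{\iota,s}\to\Bigl(\bigwedge_{0<k<L}X^k\neg\mathit{bend}\ \wedge\ X^L\bigl((\neg\mathit{bend}\wedge\bigcirc Y_{\bar s}=Y_{\bar s})\ U\bigvee_{\iota\to\iota'}\mathit{link}_{\iota',\bar s}\bigr)\Bigr)\Bigr],$$

$$\varphi=F\Bigl(Y_0=En_0\ \wedge\bigvee_{\iota\text{ initial}}\mathit{link}_{\iota,0}\ \wedge\ \bigl(\mathit{step}\ U\bigvee_{\iota\text{ final},\ s}\mathit{link}_{\iota,s}\bigr)\Bigr).$$

*Suppose that the machine halts.* Take an execution $\iota_1\dots\iota_k$ with integer values. Consider the staircase from $(n_0,n_0)$ to $(n_k,n_k)$ whose $k$ changes of direction are at
$$(n_1,n_0),\ (n_1,n_2),\ (n_3,n_2),\ \dots$$
By Claim 3(1), it lies in the wedge and its stretches have at least $3L$ steps. Extend its realization to a run.

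Let $t_j$ be the position $L$ steps before the $j$-th change of direction. In $[t_1,t_k]$, the formula $\mathit{bend}$ holds exactly at the $t_j$. At $t_j$, for the appropriate $s$, we have $Y_s=En_{j-1}$ and $\bigcirc^LY_{\bar s}=En_j$. By Claim 3(1), the only link that holds there is $\mathit{link}_{\iota_j,s}$. For $j<k$, the term $Y_{\bar s}$ is constant from $t_j+L$ to $t_{j+1}$. Hence $\mathit{step}$ holds on $[t_1,t_k-1]$, and the run satisfies $\varphi$.

*Conversely, suppose that a data word satisfies $\varphi$.* Let $t_1$ witness $F$, and let $t^*\ge t_1$ witness the outer until. We build positions $t_j\le t^*$ and a path of instructions $\iota_j$, starting from an initial one, such that $\mathit{link}_{\iota_j,s_j}$ and $Y_{s_j}=En_{j-1}$ hold at $t_j$. This holds for $j=1$ with $s_1=0$.

The link at $t_j$ gives $Y_{\bar s_j}=En_j$ at $t_j+L$, so $n_j\in\frac1E\mathbb Z$. If $t_j<t^*$, then $\mathit{step}$ provides a position $t_{j+1}$ and a successor instruction $\iota_{j+1}$ with the required properties. No position strictly between $t_j$ and $t_{j+1}$ satisfies $\mathit{bend}$. Since $t^*$ satisfies $\mathit{bend}$, we have $t_{j+1}\le t^*$.

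So $t_k=t^*$ for some $k$. At that position, $\mathit{link}_{\iota,s_k}$ also holds for a final instruction $\iota$. Thus $A_\iota(n_{k-1})=A_{\iota_k}(n_{k-1})$, and $\iota=\iota_k$ by Claim 3(1). We have found an execution with values in $\frac1E\mathbb Z$, so the machine halts. ∎

## D Proof of Theorem 5

We give semi-decision procedures for tameness and for its failure. For strong tameness, replace phases by lines and wild grids by grids, and use Theorem 6 in place of Theorem 4.

**Confirming tameness.** Call an interval of a run *$K$-bad* if it is not a $K$-phase. If $K$ witnesses tameness, then every $K$-bad interval crosses a phase boundary. So no run has $K$ disjoint $K$-bad intervals. Conversely, suppose that no run has $K$ such intervals. Repeatedly removing a shortest bad prefix splits each run into at most $2K$ phases, so $\mathcal M$ is tame.

This property is decidable for each $K$. There are finitely many candidates for $f$ and for $(f,g)$, and at most two positions are needed to refute each. The existence of $K$ disjoint bad intervals is therefore a definable condition on boundedly many configurations, taken in order along a run. Add unconstrained copies of the counters that freeze at guessed positions, place the condition in the final set, and apply (V1). We perform this test for $K=1,2,\dots$

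**Refuting tameness.** A *certificate* for a grid $(c,p,u,v)$ is a list of transition words $w_1,\dots,w_l$ with the following property. For every $n$, some word of $w_1^*\cdots w_l^*$ leads from $\mathit{Init}$ to $c+np$, and some such word leads from $c+n(p+\alpha+\beta)$ to $\mathit{Fin}$.

For a fixed word $w$, the relation "$w^j$ labels a path from $c'$ to $c''$" is definable in $(j,c',c'')$. Indeed, $P$ is convex, so it suffices to check the first and last iterations. Hence the property above is a Presburger sentence. So is the remaining requirement on a grid: that $u$ can be executed from $c+np+i\alpha+j\beta$ for $0\le i<n$ and $0\le j\le n$, and symmetrically for $v$. We can thus enumerate the wild grids that have certificates. By Theorem 4, finding one refutes tameness.

If $\mathcal M$ is not tame, then Appendix A shows that one of the grids (1) is wild. It remains to see that these grids have certificates. In the notation of Claim 1, write $p=z+\hat m$ with $\hat m=km^*+m\in S$. Take a passage
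$$c+\tilde z\xrightarrow{\tau}c+\hat m\xrightarrow{\tau'}c+\tilde z'.$$
The pair $(z+\tilde z,z'+\tilde z')\in Z$ comes from an extension, with inserted words $\sigma_j$. Adding $n$ copies of this extension shows that
$$\sigma_0^nt_1\cdots\sigma_{i-1}^nt_i\,\tau^n$$
leads from $\mathit{Init}$ to $c+np$. Likewise,
$$w_0^n(\tau')^n\,t_{i+1}\sigma_{i+1}^nt_{i+2}\sigma_{i+2}^n\cdots$$
leads from $c+n(p+\alpha+\beta)$ to $\mathit{Fin}$. The finitely many words that appear in these two expressions form a certificate. ∎
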